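# Symmetry forces low-dimensional color perception: Classifying and learning elliptical observers

Claude

*Autonomous unpublished manuscript*

## Abstract

A person's color discrimination is commonly described by one confusion ellipse at every color, which is an infinite-dimensional object. Chen et al. (2024) posit that these ellipses share a low-dimensional structure organized around a copunctal point. We prove that finite-dimensional structure is forced by symmetry: whether two colors are confused should not depend on which one is the reference. Under mild nondegeneracy conditions, we classify all smooth symmetric fields of confusion ellipsoids in every dimension $d\ge 2$. Each is given by a symmetric bilinear form in one of two explicit feature maps, with at most 20 parameters in the chromaticity plane. If the ellipses are centered at their reference colors, six parameters remain and, generically, a distinguished point emerges. The symmetric instances of the copunctal model form a four-parameter subfamily. Six perceptual adjustment queries are necessary and sufficient to learn a centered observer at every color.

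## 1. Introduction

Since MacAdam (1942), color discrimination has been summarized by ellipses: around each reference color lies an elliptical region of colors that a person cannot tell from it. These regions vary between colors and between people. A personalized model must therefore describe infinitely many ellipses from a small number of responses.

Chen et al. (2024) propose a way to link the ellipses. In their *copunctal model*, every person has a point through which all major axes pass, as the confusion lines of a dichromat do. They estimate this point using perceptual adjustment queries (PAQs; Xu et al., 2024). Two questions remain. First, the shared structure is postulated, and it is not clear why ellipses at different colors should be related at all. Second, the model leaves both axis lengths free at every color, so no finite number of queries determines the person's whole profile.

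We address both questions by taking their forward model literally. An ellipse there is the actual set of colors confused with the reference. Each pair of colors is thus judged twice, once by the ellipse of each color. We ask when the two judgments agree.

In one dimension, agreement is a weak requirement: every increasing scale $\varphi$ gives a symmetric relation $|\varphi(z)-\varphi(v)|\le1$ whose confusion regions are intervals. In dimension two or more, we show that only finitely many parameters survive. This holds on a bounded gamut and for a single threshold, with no assumption that the ellipses depend algebraically on the color.

### 1.1. Our contributions and organization

We formulate the symmetric model in Section 2. Section 3 contains the main result, a classification of symmetric observers in all dimensions (Theorem 3.2). It also treats centered observers (Theorem 3.3) and determines exactly when they have a copunctal point (Corollary 3.4). Section 4 shows that finitely many PAQs determine an entire observer. Section 5 gives examples and limitations. All proofs are in the appendices.

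### 1.2. Related work

The closest work is that of Chen et al. (2024), whose ellipse and noise models we adopt. Xu et al. (2024) analyze PAQs for a metric that does not vary with the reference. Other structured color metrics come from a homogeneity axiom (Resnikoff, 1974) or from models of neural noise (da Fonseca & Samengo, 2016; Menke, 2026). Vattuone et al. (2021) measure individual thresholds at sample colors and interpolate. In local metric learning, it is well known that the two points of a pair can assign it different distances (Ramanan & Baker, 2011). To our knowledge, the ellipsoid fields that are symmetric at one threshold have not been classified.

Our theorem is a quadratic counterpart of the classical description of polarities by reflexive forms (Birkhoff & von Neumann, 1936), in which the sets attached to points are hyperplanes. Timorin (2012) and Petrushchenko & Timorin (2016) study a different extension, to maps taking lines to plane curves. Separate algebraicity theorems (Sharipov & Sukhov, 1996; Merker, 2001) concern functions along foliations already known to be algebraic. Here the algebraicity of the foliated hypersurface itself must be proved.

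Our proof borrows the counting argument of Siegel (1955) and the weighted jets used for overdetermined equations on contact manifolds (Eastwood & Gover, 2011). The description of Killing tensors (Takeuchi, 1983; Thompson, 1986) and their connection with confocal conics (Eisenhart, 1934) are classical.

### 1.3. Notation and definitions

Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. For $z,u\in\mathbb R^2$, let $z\wedge u=z_1u_2-z_2u_1$. Define
$$k_d=\frac{d(d+1)^2(d+2)}{12},\qquad n_d=\frac12\binom{d+2}{2}\left(\binom{d+2}{2}+1\right).$$
Thus $(k_2,n_2)=(6,21)$ and $(k_3,n_3)=(20,55)$.

## 2. Forward model and problem formulation

### 2.1. A mathematical model for symmetric color perception

The *gamut* is a nonempty connected open set $\Omega\subset\mathbb R^d$, with $d\ge2$. An *observer* is a smooth family $(F_z)_{z\in\Omega}$ of quadratic polynomials on $\mathbb R^d$, each with positive definite Hessian and with $F_z(z)<0$. The confusion region of $z$ and its boundary are
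$$E_z=\{v:F_z(v)\le0\},\qquad C_z=\{v:F_z(v)=0\}.$$
We write $F(z,v)=F_z(v)$ and normalize the coefficient of $v_1^2$ to be one. The observer is *centered* if
$$E_z=\{v:(v-z)^\top\Sigma_z(v-z)\le1\} \tag{1}$$
for positive definite matrices $\Sigma_z$. This is the form used by Chen et al. We also allow off-center ellipsoids, because projective changes of chromaticity diagram do not preserve centers.

**Model 1** (Symmetric observer). An observer is *symmetric* if it satisfies the following conditions.

- **(S)** For all $z,v\in\Omega$, we have $v\in E_z$ if and only if $z\in E_v$.
- **(N)** No $E_z$ contains $\Omega$.

Condition (N) says that every color can be told from some other color. Without it, the confusion relation would not determine the ellipsoids.

### 2.2. Problem statement

Our goals are to describe all symmetric observers, to decide which of them have a copunctal point, and to recover the entire family $(E_z)_{z\in\Omega}$ from few responses.

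## 3. A classification of symmetric observers

### 3.1. General confusion ellipsoids

For off-center ellipsoids, we make one further assumption.

**Assumption 3.1.** At least one confusion region lies inside $\Omega$, and distinct colors have distinct confusion regions.

**Theorem 3.2.** *Suppose a symmetric observer satisfies Assumption 3.1. Then there is a symmetric matrix $\mathbf B$ such that, for all $z,v\in\Omega$,*
$$v\in E_z\iff B(z,v):=\phi(z)^\top\mathbf B\,\phi(v)\le0, \tag{2}$$
*where the feature map $\phi$ has one of two forms.*

- **Type I.** *$\phi(z)$ lists the monomials of degree at most two.*
- **Type II.** *$\phi(z)=(1,z_1,\dots,z_d,\sqrt{q(z)})$, where $q$ is a polynomial of degree at most two that is positive on $\Omega$ and is not a square.*

*More precisely, $B=\mu F$ for a smooth positive function $\mu$ on $\Omega\times\Omega$. Conversely, every observer of the form (2) satisfies (S).*

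Up to scaling, Type I has $n_d-1$ parameters and Type II has at most $\binom{d+2}2+\binom{d+3}2-2\le n_d-1$. These counts are 20 and 14 in the plane, and 54 and 23 in three dimensions. Section 5.1 shows that both types occur and that the count $n_d-1$ is attained.

The proof has three stages. The pairs of colors at threshold form a hypersurface with two foliations by quadrics. A topological argument shows that these foliations twist against each other, and this forces the hypersurface to be algebraic. The Hodge index theorem then shows that its description needs at most one square root. Finally, symmetry produces the bilinear form.

### 3.2. Centered ellipsoids and the copunctal point

Let $\mathcal K_d$ be the space of symmetric matrix fields $K_z$ for which $u^\top K_zu$ is a fixed quadratic form in the quantities $u_i$ and $z_iu_j-z_ju_i$. These are the *Killing tensors* of $\mathbb R^d$. The space has dimension $k_d$. On any connected open set, it consists exactly of the smooth solutions of
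$$\frac{d}{ds}\Big|_{s=0}u^\top K_{z+su}\,u=0\quad\text{for all }z,u \tag{3}$$
(Takeuchi, 1983; Thompson, 1986). The next result does not need Assumption 3.1.

**Theorem 3.3.** *A centered observer satisfying (N) is symmetric if and only if $\Sigma\in\mathcal K_d$.*

In the plane, this says that $u^\top\Sigma_zu=Q(u_1,u_2,z\wedge u)$ for one quadratic form $Q$ in three variables. Let $\beta$ be the coefficient of $(z\wedge u)^2$.

**Corollary 3.4.** *Consider a symmetric centered observer with $d=2$.*

*(a) If $\beta\ne0$, there are a unique point $w$ and a unique symmetric matrix $A$ with*
$$u^\top\Sigma_zu=u^\top Au+\beta\,\big((z-w)\wedge u\big)^2. \tag{4}$$
*If $Q$ is positive definite, then so is $A$, and in linear coordinates with $A=I$ every major axis passes through $w$.*

*(b) If $\beta>0$, then in the original coordinates there are two foci $w\pm f$ such that the major axis at $z$ bisects the angle they subtend at $z$. When $|z-w|>|f|$, it deviates from the line through $z$ and $w$ by an angle of at most $\frac12\arcsin(|f|^2/|z-w|^2)$.*

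*(c) Suppose the ellipses are not all circles. All major axes pass through a point $w^\star\in\mathbb R^2$ if and only if $\beta>0$, $w=w^\star$ and $A=\alpha I$ for some $\alpha>0$. The semi-axes at $z$ are then $\alpha^{-1/2}$ and $(\alpha+\beta|z-w^\star|^2)^{-1/2}$.*

When $Q$ is positive definite, both terms of (4) have a perceptual meaning. The first describes an observer whose sensitivity is the same at every color. The second describes a dichromat, who is blind along the lines through $w$. Part (c) shows that symmetry reduces the copunctal model, with its two free functions, to four numbers.

### 3.3. Ellipse shapes without centering

Killing tensors also govern the orientations and aspect ratios of small off-center ellipsoids.

**Proposition 3.5.** *In the setting of Theorem 3.2, let $G\subset\Omega$ be a closed ball of radius $\rho$. Suppose that for $z\in G$, the region $E_z$ lies in $\Omega$ and has semi-axes at most $r$. Then there is $K\in\mathcal K_d$ with the following property. In Type I, the matrices $H_z=\frac12\nabla_v^2B(z,v)$, which are proportional to $\nabla^2F_z$, satisfy*
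$$\sup_{z\in G}\|H_z-K_z\|_{\rm op}\le12\,(r/\rho)^2\sup_{z\in G}\lambda_{\min}(H_z).$$
*In Type II, for each $z\in G$, the matrix $\nabla^2F_z$ is proportional to $K_{z^*}$ for some $z^*\in E_z$.*

## 4. Learning the observer from perceptual adjustment queries

### 4.1. Review of the query model

A PAQ specifies a reference $z$ and a unit direction $a$. The noiseless response is the number $\gamma>0$ with $z+\gamma a\in C_z$. As in Chen et al. (2024), sliders are long enough to reach this point. For centered observers, we use their noise model
$$\gamma^2\,a^\top\Sigma_za=1+\eta,$$
where the noise variables are independent, have mean zero, and satisfy $|\eta|\le\eta^\uparrow<1$.

### 4.2. Query complexity and estimation bounds

Fix a closed ball $G\subset\Omega$.

**Algorithm 1** (Estimating a centered observer)

1. Take a basis $K^{(1)},\dots,K^{(k_d)}$ of $\mathcal K_d$. Choose $k_d$ queries $(z_j,a_j)$ with $z_j\in G$ to maximize $|\det[a_j^\top K^{(i)}_{z_j}a_j]_{i,j}|$.
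2. Ask each query $m$ times. Let $\widehat y_j$ be the reciprocal of the average squared response.
3. Return the unique $\widehat\Sigma\in\mathcal K_d$ with $a_j^\top\widehat\Sigma_{z_j}a_j=\widehat y_j$ for all $j$.

**Theorem 4.1.** *Consider symmetric centered observers.*

*(a) Without noise, Algorithm 1 with $m=1$ recovers $\Sigma$ on all of $\Omega$ from $k_d$ queries. If $\Omega$ is bounded, no deterministic adaptive strategy always does so with fewer queries.*

*(b) Let $\delta\in(0,1)$ and $m\ge8\log(2k_d/\delta)$. With probability at least $1-\delta$,*
$$\sup_{z\in G}\|\widehat\Sigma_z-\Sigma_z\|_{\rm op}\le2k_d\,\eta^\uparrow\sqrt{\frac{2\log(2k_d/\delta)}{m}}\ \sup_{z\in G}\|\Sigma_z\|_{\rm op}.$$

This guarantee covers colors that were never queried, and has no interpolation error. A finite number of queries also suffices without centering.

**Theorem 4.2.** *Fix a symmetric observer satisfying Assumption 3.1. Draw $n_d$ queries independently and uniformly from $G\times\mathbb S^{d-1}$. Almost surely, no other such observer gives the same noiseless responses.*

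## 5. Examples and limitations

### 5.1. Both types occur

**Type I.** Let $\Omega$ be the open unit ball. Every Type I form sufficiently close to $|z-v|^2-\frac14$ defines a symmetric observer. Assumption 3.1 holds because $E_0\subset\Omega$ and the map from $z$ to the center of $E_z$ is $C^1$-close to the identity. If two such forms define the same observer, their ratio depends only on $z$ and is symmetric, so it is constant. Hence all $n_d-1$ parameters are needed.

**Type II.** Let $\Omega=\{|z|<\frac12\}$, let $t(z)=\sqrt{1-|z|^2}$, and set
$$B(z,v)=|z-v|^2+(t(z)-t(v))^2-r^2\,(t(z)+t(v)).$$
For small $r>0$, each region $E_z$ is the projection of a small cap of the upper unit hemisphere, and hence is an ellipsoid. The caps have distinct axes $(z,t(z)+r^2/2)$, so Model 1 and Assumption 3.1 hold. The Hessian of $F_z$ is proportional to $I+zz^\top/(t(z)+r^2/2)^2$. The ratios of its entries are not all rational in $z$, so this observer is not of Type I.

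### 5.2. Limitations

Our results concern the exact model. Measured contours are only approximately elliptical, and small, slowly varying ellipses violate (S) only slightly. We prove no stability bound under approximate symmetry, and we make no empirical claim that human observers lie close to these families. What the theorems show is that a smooth, nondegenerate model outside them must give up either symmetry or exact ellipses. Complete dichromats, whose confusion regions are unbounded, appear only as limits such as $A\to0$ in (4).

## A. The threshold set is locally algebraic

This appendix uses (S), but neither (N) nor the connectedness of $\Omega$. It therefore also applies to the restriction of an observer to an affine plane.

We repeatedly use the following standard fact.

$(\star)$ Two coprime real polynomials on $\mathbb R^n$ have a common zero set of dimension at most $n-2$. In particular, a polynomial that vanishes on a nonempty open piece of $C_z$ is divisible by $F_z$.

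### A.1. The geometry of threshold pairs

If $F(z,v)<0$, then $v\in E_{z'}$ for all $z'$ near $z$. By (S), $z$ is interior to $E_v$, so $F(v,z)<0$. Together with (S), this shows that $F(z,v)$ and $F(v,z)$ have the same sign on $\Omega\times\Omega$. Both are defining functions, with nonvanishing gradient, of the smooth hypersurface
$$S=\{(z,v)\in\Omega\times\Omega:F(z,v)=0\}.$$
Their ratio is therefore smooth and positive. On $S$, the vector $\nabla_zF(z,v)$ is a positive multiple of $\nabla F_v(z)\ne0$, and both projections $S\to\Omega$ are submersions.

Define $\nu_z:C_z\cap\Omega\to\mathbb S^{d-1}$ by $\nu_z(v)=\nabla_zF(z,v)/|\nabla_zF(z,v)|$. This is the outer normal of $E_v$ at $z$. Call $(z,v)\in S$ *twisting* if the differential of $\nu_z$ at $v$ is invertible. Twisting points form an open subset of $S$.

**Lemma A.1.** *(i) If $E_z\subset\Omega$, then $\nu_z$ is onto, and $(z,v)$ is twisting for some $v$. (ii) If $d=2$ and the observer is centered, twisting points are dense in $S$.*

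*Proof.* (i) For $v\in C_z$, convexity gives $0>F_v(v)\ge\nabla F_v(z)\cdot(v-z)$. So $\nu_z(v)\cdot(z-v)>0$, and $\nu_z$ is homotopic to the diffeomorphism $v\mapsto(z-v)/|z-v|$. It has degree $\pm1$ and is onto. By Sard's theorem it has a regular point.

(ii) Otherwise $\nu_z(v)=\nu(z)$ on a small open subset of $S$, for a smooth vector field $\nu$. Take $(z,v)$ in this subset. For every $v'\in C_z$ near $v$, the arc of $C_{v'}$ through $z$ is the integral curve of $\nu^\perp$ through $z$. By $(\star)$ these ellipses coincide, although their centers differ. ∎

### A.2. A bound on the order of vanishing

**Lemma A.2.** *Let $p\in S$ be twisting and let $P(z,v)$ be a polynomial of degree at most $k$. If all derivatives of $P|_S$ of order at most $8k$ vanish at $p$, then its whole Taylor series at $p$ vanishes.*

*Proof.* **Coordinates.** Write $p=(z_p,v_p)$. Choose coordinates $(b,c)\in\mathbb R^{d-1}\times\mathbb R$ for $z$, centered at $z_p$, with $C_{v_p}=\{c=0\}$. Choose coordinates $(a,c')$ for $v$, centered at $v_p$, with $C_{z_p}=\{c'=0\}$. Near $p$, the set $S$ is a graph $c'=f(a,b,c)$ with
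$$f(a,0,0)=f(0,b,0)=0,\qquad \partial_cf(0)\ne0.$$
Give $a,b$ weight one and $c,c'$ weight two. Then $f=\kappa c+a^\top Jb+(\text{terms of weight}\ge3)$ with $\kappa\ne0$. Twisting means that $J$ is invertible. After linear changes of $b$ and $c$,
$$c'=c+a\cdot b+(\text{terms of weight}\ge3). \tag{5}$$
Both $(a,b,c)$ and $(a,b,c')$ are coordinate systems on $S$.

Suppose $g=P|_S$ has a nonzero Taylor series. Let $g_0(a,b,c)$ be its part of lowest weight $\omega$. It suffices to show that $\omega\le8k$.

**The degree of $g_0$ in $a$ is at most $2k$.** Let $\mathcal R$ be the space of polynomials in $v$ of degree at most $k$ and of degree at most one in $v_1$. By division by $F_z$, the polynomial $P(z,\cdot)$ agrees on $C_z$ with an element of $\mathcal R$.

A nonzero element of $\mathcal R$ has a nonzero $2k$-jet along $C_z$ at every point. Indeed, in a stereographic parameter $s$ it equals $(1+|s|^2)^{-k}$ times a polynomial of degree at most $2k$, which is nonzero by $(\star)$.

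The map from $\mathcal R$ to $2k$-jets along $C_z$ at $a=0$ is thus injective, and it depends smoothly on $z$. It has a smooth left inverse. Hence, for every multi-index $\alpha$, there are smooth functions $h_{\alpha\alpha'}$ with
$$\partial_a^\alpha g(0,b,c)=\sum_{|\alpha'|\le2k}h_{\alpha\alpha'}(b,c)\,\partial_a^{\alpha'}g(0,b,c).$$
The right side has only terms of weight at least $\omega-2k$. If $|\alpha|>2k$, the left side therefore has no term of weight $\omega-|\alpha|$, so $a^\alpha$ does not occur in $g_0$.

**Conclusion.** From now on, let $c'$ denote the polynomial $c+a\cdot b$. By (5) and the same argument with the two colors exchanged, $g_0$ has degree at most $2k$ in $b$ when written in the variables $(a,b,c')$.

Give $a$ bidegree $(1,0)$, give $b$ bidegree $(0,1)$, and give $c,c'$ bidegree $(1,1)$. Both degree bounds pass to the bihomogeneous components of $g_0$. A nonzero component of bidegree $(i,j)$ is therefore divisible by $c^{(i-2k)_+}$ and by $(c')^{(j-2k)_+}$. Since $c$ and $c'$ are coprime,
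$$(i-2k)_++(j-2k)_+\le\min(i,j).$$
Hence $\max(i,j)\le4k$ and $\omega=i+j\le8k$. ∎

### A.3. Local algebraicity

**Lemma A.3.** *Every neighborhood of a twisting point contains a nonempty open set $O\subset S$ on which $R=0$ and $\nabla R\ne0$, for some irreducible real polynomial $R(z,v)$.*

*Proof.* Choose $k$ with $\binom{k+2d}{2d}>\binom{8k+2d-1}{2d-1}$. For twisting $p$, let $W_p$ be the space of polynomials of degree at most $k$ whose restriction to $S$ has zero $8k$-jet at $p$. Since $\dim S=2d-1$, we have $W_p\ne0$. Pass to a small coordinate ball in the given neighborhood on which $\dim W_p$ is constant. There the spaces $W_p$ form a smooth vector bundle.

Let $p\mapsto P_p$ be a smooth section. By Lemma A.2, $\partial^\alpha(P_p|_S)(p)=0$ for all $\alpha$ and $p$. Differentiating in $p_i$ gives
$$\partial^\alpha\big((\partial_{p_i}P_p)|_S\big)(p)=-\partial^{\alpha+e_i}(P_p|_S)(p)=0.$$
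Thus sections are closed under differentiation, so $W_p$ is independent of $p$. Any nonzero element of it vanishes on the whole ball.

Among nonzero polynomials that vanish on some nonempty open subset of the ball, take $R$ of least degree. It is irreducible, since otherwise one of its factors would vanish on an open subset. By minimality, $\nabla R$ does not vanish identically on the subset. Shrinking the subset gives $O$. ∎

Near each point of $O$, the sets $S$ and $\{R=0\}$ coincide. By $(\star)$, $R$ divides every polynomial that vanishes on $O$.

## B. Proof of Theorem 3.2

The converse statement is immediate. For the direct statement, note that (N) and connectedness make every $C_z$ meet $\Omega$.

### Step 1: Polynomial identities propagate

We claim that a polynomial $P$ vanishing on a nonempty open subset of $S$ vanishes on all of $S$.

Let $U$ be the interior of $\{z\in\Omega:P(z,\cdot)=0\text{ on }C_z\}$. Let $U'$ be the interior of $\{v\in\Omega:P(\cdot,v)=0\text{ on }C_v\}$. For $(z,v)\in S$, fact $(\star)$ and the submersion property give
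$$z\in U\iff P|_S=0\text{ near }(z,v)\iff v\in U'.$$
In particular $U\ne\emptyset$. The projections are continuous and open, so we also have $z\in\partial U\iff v\in\partial U'$, with boundaries taken in $\Omega$.

Suppose $z\in\partial U$. Choose a path $(v_s)_{0\le s\le1}$ in $C_z\cap\Omega$ with $v_0\ne v_1$. Then $v_s\in\partial U'$, and so $C_{v_s}\cap\Omega\subset\partial U$ for every $s$. By Assumption 3.1 and $(\star)$, $F_{v_1}$ is nonzero somewhere on $C_{v_0}\cap\Omega$. Hence $F_{v_0}F_{v_1}<0$ on a nonempty open subset of $\Omega$. By the intermediate value theorem, the sets $C_{v_s}$ cover this subset.

This is impossible, because the boundary of an open set has empty interior. So $U=\Omega$, which proves the claim.

Lemmas A.1(i) and A.3 now give an irreducible polynomial $R$ that generates the ideal of $S$. Any polynomial not divisible by $R$ is nonzero on a dense open subset of $S$. Since $S$ is symmetric, $R(v,z)=\pm R(z,v)$.

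### Step 2: The coefficient field

For every $z$, the polynomial $F_z$ divides $R(z,\cdot)$. Consider the pairs $(z,\Phi)$ such that $R(z,\cdot)\not\equiv0$ and $\Phi$ is a normalized quadratic factor of it. They form a semialgebraic set with finite fibers over $z$, so this set has dimension at most $d$. By continuity, the whole graph of each coefficient of $F_z$ therefore lies in the zero set of a nonzero polynomial.

A smooth function with this property is real analytic (Malgrange, 1966, Ch. VI, Prop. 3.11). So the coefficients are analytic on $\Omega$ and algebraic over $\mathbb R(z)$. Let $\mathbb K$ be the field they generate over $\mathbb R(z)$, inside the field of quotients of analytic functions on $\Omega$. Put $e=[\mathbb K:\mathbb R(z)]<\infty$.

### Step 3: The coefficients are rational on $S$

We claim that for every $\theta\in\mathbb K$, there are polynomials $N,\Delta$ with $R\nmid\Delta$ and
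$$\Delta(z,v)\,\theta(v)=N(z,v)\quad\text{on }S, \tag{6}$$
wherever $\theta$ is defined. The coefficients of $F_v$ generate $\mathbb K$ as an algebra over the rational functions, so it suffices to treat them.

For fixed $v$, the vector fields $R_{z_i}\partial_{z_j}-R_{z_j}\partial_{z_i}$ are tangent to $C_v$. Hence, for $(z,v)\in S$, the normalized quadratic $\Phi=F_v$ satisfies $(\mathcal L\Phi)(z)=0$ for every word $\mathcal L$ in these fields, including the empty word. This is a linear system for the free coefficients of $\Phi$, with entries polynomial in $(z,v)$.

At a point of $S$ where $\nabla R\ne0$, we have $\nabla_zR\ne0$, because $\nabla R$ is parallel to $\nabla F$. There the fields span the tangent space of $C_v$. Any solution $\Phi$ then vanishes to infinite order along the analytic hypersurface $C_v$, so it equals $F_v$. Some square subsystem therefore has a determinant $\Delta$ that is nonzero at this point. Cramer's rule gives (6).

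### Step 4: At most one square root occurs

We claim that either $e=1$, or $\mathbb K=\mathbb R(z)(\sqrt q)$ with $q$ as in Type II.

Suppose $e\ge2$. Choose a primitive element $\theta$ of $\mathbb K$ that is analytic on $\Omega$. A general linear combination of the coefficients has this property. If $e=2$, choose instead $\theta$ with $\theta^2=q$ a nonconstant squarefree polynomial. This $\theta$ is also analytic, because rings of analytic germs are integrally closed.

Let $\chi(v,T)$ be the irreducible real polynomial with $\chi(v,\theta(v))=0$. It has degree $e$ in $T$. It is also irreducible over $\mathbb C$. Indeed, one complex irreducible factor vanishes on the graph of $\theta$, and by $(\star)$ its real and imaginary parts are divisible by $\chi$.

Let $\xi(v)$ be the product of the leading coefficient and the discriminant of $\chi$ in $T$. Multiplying (6) by $\xi$, we may assume that $\xi$ divides $\Delta$.

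**A surface.** Consider the real affine planes containing a pair $(z,v)\in S$ with $E_z\subset\Omega$ and $\Delta(z,v)\ne0$. They form a nonempty open set, which is Zariski dense among complex planes. By Bertini's theorem, the preimage of a general plane under a dominant map from an irreducible variety is irreducible (Lazarsfeld, 2004, Thm. 3.3.1). So we can choose such a plane $\Pi$ for which
$$X=\{(v,T)\in\Pi_{\mathbb C}\times\mathbb C:\chi(v,T)=0,\ \xi(v)\ne0\}$$
is irreducible. If $e=2$, we also require that $q|_\Pi$ be squarefree and have the same degree as $q$. When $d=2$, simply take $\Pi=\mathbb R^2$.

Restrict the observer to $\Pi$. The surface $X$ is smooth. Let $Y$ be a smooth projective compactification on which the projection extends to a morphism $\pi:Y\to\mathbb P^2$. The pullback $H$ of a line satisfies $H^2=e$.

**Rational curves on it.** Choose a disc of colors $z\in\Pi$ for which $E_z\subset\Omega$ and $\Delta(z,\cdot)\not\equiv0$ on the ellipse $C_z$. By (6), the map $v\mapsto(v,\theta(v))$ is rational on $C_z$. It extends to a section of $\pi$ over the smooth complex projective conic containing $C_z$. Its image $D_z\subset Y$ is a smooth rational curve with $H\cdot D_z=2$.

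There are only countably many numerical classes of divisors on $Y$. By Baire's theorem, there is a class $D$ such that $Z=\{z:D_z\equiv D\}$ is dense in a smaller disc. We show that $D^2\ge2$.

Fix $z\in Z$ in that disc. By Lemma A.1(i), $\nu_z$ maps $C_z$ onto the circle. Choose a unit vector $a$ such that both unit vectors orthogonal to it are regular values of $\nu_z$, and neither is the image of one of the finitely many zeros of $\xi$ on $C_z$. Then $a\cdot\nabla_zF(z,\cdot)$ has at least two simple zeros on $C_z$ at which $\xi\ne0$. Apply the implicit function theorem at $\epsilon=0$, $a'=a$ to the equations
$$F(z,v)=0,\qquad \epsilon^{-1}\big(F(z+\epsilon a',v)-F(z,v)\big)=0.$$
For small $\epsilon>0$ and $a'$ near $a$, the ellipses $C_z$ and $C_{z+\epsilon a'}$ share two points at which $\xi\ne0$. The colors $z'=z+\epsilon a'$ fill an open set, so we may choose $z'\in Z$. The curves $D_z$ and $D_{z'}$ are distinct and irreducible, and both contain $(v,\theta(v))$ for each of the two shared points $v$. Hence $D^2=D_z\cdot D_{z'}\ge2$.

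**The Hodge index theorem.** Since $H^2>0$, this theorem gives $H^2D^2\le(H\cdot D)^2$, with equality only if $D$ and $H$ are numerically proportional (Hartshorne, 1977, §V.1). Thus
$$2e\le H^2D^2\le4.$$
So $e=2$ and $D\equiv H$. By the adjunction formula, the smooth irreducible preimage of a general line $\ell$ has the same genus as $D_z$, namely zero. This preimage is birational to the curve $T^2=q|_\ell$, whose genus is $\lfloor(\deg q-1)/2\rfloor$. Therefore $\deg q\le2$.

Return now to $\mathbb R^d$, where $q=\theta^2\ge0$ on $\Omega$. Suppose $q$ vanishes at a point of $\Omega$. It equals its second-order Taylor polynomial there, which is the square of the differential of $\theta$. This contradicts the choice of $q$ as nonconstant and squarefree. So $q>0$ on $\Omega$, and the claim follows.

### Step 5: The bilinear form

**Case $e=1$.** Clearing denominators in $F$ gives a polynomial that vanishes on $S$ and is quadratic in $v$. Hence $R$ has degree at most two in $v$, and $R(z,v)=\mu(z)F(z,v)$ for a nonzero polynomial $\mu$. Since $R(z,z)\not\equiv0$, we have $R(v,z)=R(z,v)$.

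If $\mu(z)=0$ for some $z\in\Omega$, then $\mu(v)F(v,z)=0$ for all $v\in\Omega$. As $F(v,z)<0$ for $v$ near $z$, this forces $\mu\equiv0$, a contradiction. So $\mu$ has constant sign, and $B=\pm R$ is the required Type I form.

**Case $e=2$.** Put $t=\sqrt q$ and $V=\operatorname{span}(1,z_1,\dots,z_d,t)\subset\mathbb K$. Regard $F$ as an element of $\mathbb K[v]$, with coefficients that are functions of $z$. By division with remainder and $(\star)$, an element of $\mathbb K[v]$ vanishes on $S$ exactly when $F$ divides it.

Take $N,\Delta$ from (6) for $\theta=t$. Then $N^2\equiv q(v)\Delta^2$ and $\Delta\not\equiv0$ modulo $F$. Homogenize with a variable $v_0$. The form $F^h$ has rank $d+1\ge3$, so $\mathbb K[v_0,\dots,v_d]/(F^h)$ is integrally closed (Hartshorne, 1977, Ex. II.6.4). Let $\zeta$ be the degree-zero element of its fraction field represented by $N/\Delta$. The square of $v_0\zeta$ is the degree-two homogenization of $q$. Hence $v_0\zeta$ lies in the ring and is a linear form.

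We obtain $L\in\mathbb K[v]$ of degree at most one such that
$$\Lambda(z,v):=t(v)-L(z,v)\ \text{ vanishes on }S,\qquad L^2-q(v)=\kappa(z)F. \tag{7}$$
Here $\kappa\in\mathbb K$ is nonzero because $q$ is not a square.

Let $\mathcal A=\mathbb K\otimes_{\mathbb R}\mathbb K$, viewed as a ring of meromorphic functions of $(z,v)\in\Omega\times\Omega$. It is an integral domain, and each element is defined on a dense open subset of $S$. Let $\mathfrak p$ be the ideal of elements that vanish there.

We have $\mathfrak p=(\Lambda)$. To see this, multiply an element of $\mathfrak p$ by a nonzero polynomial in $v$, which is a unit, so that it lies in $\mathbb K[v]+\mathbb K[v]\,t(v)$. Modulo $\Lambda$, it is then an element of $\mathbb K[v]$ that vanishes on $S$. That element is a multiple of $F$, and $F\in(\Lambda)$ by (7).

The ideal $\mathfrak p$ is invariant under exchanging $z$ and $v$. Thus $\Lambda(v,z)/\Lambda(z,v)$ is a unit of $\mathcal A$. Rosenlicht's lemma (1961) states that an invertible regular function on a product of two irreducible varieties is a product of functions on the factors. Apply it to suitable Zariski open subsets of the complex quadric $t^2=q$. This gives
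$$\Lambda(v,z)=g(z)\,h(v)\,\Lambda(z,v).$$
Fixing each variable in turn at a real point shows that we may take $g,h\in\mathbb K$. Therefore
$$B(z,v):=g(z)\Lambda(z,v)=h(v)^{-1}\Lambda(v,z)\in(\mathbb K\otimes V)\cap(V\otimes\mathbb K)=V\otimes V.$$
Moreover $B(v,z)=g(v)h(v)B(z,v)$. By (7), $B(z,z)\not\equiv0$, so $gh=1$ and $B$ is symmetric.

It remains to check the sign. Since $B$ is smooth and vanishes on $S$, we have $B=\mu F$ with $\mu$ smooth. Let $\bar B$ be obtained from $B$ by replacing $t(v)$ with $-t(v)$. By (7),
$$B\bar B=\kappa'(z)F, \tag{8}$$
where $\kappa'\not\equiv0$ is analytic, being the coefficient of $v_1^2$ on the left.

Suppose $\kappa'(z)=0$. Since $q$ is not a square, (8) forces $B(z,\cdot)\equiv0$. Symmetry and (8) then give $\kappa'(v)F(v,z)=0$ for all $v\in\Omega$. So $\kappa'$ vanishes near $z$, a contradiction. Thus $\mu\bar B=\kappa'$ never vanishes, and $\mu$ has constant sign. Replacing $B$ by $-B$ if necessary completes the proof. ∎

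## C. Proofs for centered observers and ellipse shapes

**Proof of Theorem 3.3.** If $\Sigma\in\mathcal K_d$, then $(v-z)^\top\Sigma_z(v-z)=(v-z)^\top\Sigma_v(v-z)$, so (S) holds.

Conversely, assume (S). We first prove (3) for $\Sigma$ whenever $(z,z+u)\in S$. By restricting to a plane through both colors, we may assume $d=2$. By Lemma A.1(ii) and continuity, it suffices to work on a set $O$ given by Lemma A.3, with its polynomial $R$.

For $(z,v)\in O$, the polynomial $R(z,\cdot)$ vanishes on all of $C_z$, including the antipode $2z-v$. So $R(z,2z-v)$ is divisible by $R$. This substitution is a linear involution, so $R(z,2z-v)=\pm R(z,v)$. Likewise $R(2v-z,v)=\pm R(z,v)$.

With $u=v-z$, the two involutions compose to $(z,v)\mapsto(z+2u,v+2u)$. Hence
$$R(z+su,v+su)=R(z,v)$$
for all $s\in4\mathbb Z$. The identity is polynomial in $s$, so it holds for all real $s$. Since $S=\{R=0\}$ near each point of $O$, we get $u^\top\Sigma_{z+su}u=1$ for small $s$, as required.

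Return to general $d$ and fix $z$. The left side of (3) is a homogeneous cubic in $u$. By (N), it vanishes on a nonempty open piece of $C_z-z$. It therefore vanishes on an open cone, and so identically. Thus $\Sigma\in\mathcal K_d$. ∎

**Proof of Corollary 3.4.** (a) Completing the square in $z\wedge u$ gives (4) and its uniqueness. If $Q\succ0$, then $\beta>0$ and the Schur complement $A$ is positive definite. Linear changes of coordinates preserve the form (4) and the sign of $\beta$. When $A=I$ and $z\ne w$, the minimum of (4) over unit vectors $u$ is attained exactly when $u$ is parallel to $z-w$.

(b) Identify $\mathbb R^2$ with $\mathbb C$. For a symmetric matrix $M$, put $\psi(M)=M_{22}-M_{11}-2iM_{12}$. For $u=e^{i\varphi}$,
$$u^\top Mu=\tfrac12\operatorname{tr}M-\tfrac12\operatorname{Re}\big(\psi(M)e^{-2i\varphi}\big).$$
So the major axis has angle $\frac12\arg\psi(M)$. Also $\psi(xy^\top+yx^\top)=-2xy$, and $z\wedge u$ is the inner product of $iz$ with $u$. It follows that $\psi(\Sigma_z)$ is always a complex polynomial in $z$ of degree at most two, with $z^2$-coefficient $\beta$. When $\beta>0$,
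$$\psi(\Sigma_z)=\beta(z-w)^2+\psi(A)=\beta(z-w-f)(z-w+f),\qquad f^2=-\psi(A)/\beta.$$
This gives the bisector property. The angle bound follows from $|\arg(1-\zeta)|\le\arcsin|\zeta|$ for $|\zeta|<1$.

(c) The major axes pass through $w^\star$ exactly when the holomorphic function $\psi(\Sigma_z)/(z-w^\star)^2$ is real and nonnegative on $\Omega\setminus\{w^\star\}$. Such a function is constant. The constant is positive because the ellipses are not all circles. This is equivalent to $\beta>0$, $w=w^\star$ and $\psi(A)=0$, and the last condition means $A=\alpha I$. The eigenvalues of $\Sigma_z$ are then $\alpha$ and $\alpha+\beta|z-w^\star|^2$. ∎

**Proof of Proposition 3.5.** In Type I, put $p(z)=B(z,z)$ and $K=H-\frac1{12}\nabla^2p$. Along any line,
$$B(z+xu,z+yu)=c_1x^2y^2+c_2xy(x+y)+(\text{terms of degree}\le2).$$
At the point $z+xu$, both $u^\top Hu$ and $\frac1{12}u^\top\nabla^2p\,u$ equal $c_1x^2+c_2x$ plus a constant. Hence $K\in\mathcal K_d$.

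For $z\in G$, we have $|p(z)|\le-\min_vB(z,v)\le r^2\lambda_{\min}(H_z)$. Kellogg's inequality (1928) states that $\sup_G|\nabla P|\le k^2\rho^{-1}\sup_G|P|$ for polynomials of degree at most $k$. Applying it with $k=4$ and then $k=3$ gives $\sup_G\|\nabla^2p\|_{\rm op}\le144\rho^{-2}\sup_G|p|$. The bound follows.

In Type II, put $K=\nabla q\nabla q^\top-2q\nabla^2q$. Along a line, $(q')^2-2qq''$ is constant, so $K\in\mathcal K_d$. Fix $z\in G$. The function $B(z,\cdot)$ is nonzero and vanishes on $C_z$, so it is not affine. It is therefore a multiple of $\sqrt q-L$ with $L$ affine. This function has a critical point $z^*$ inside $E_z$, where $\nabla L=\nabla q/(2\sqrt q)$. The polynomial $L^2-q$ is a nonzero multiple of $F_z$, and its Hessian is
$$2\nabla L\nabla L^\top-\nabla^2q=\frac{K_{z^*}}{2q(z^*)}.\qquad∎$$

## D. Proofs of the learning guarantees

**Proof of Theorem 4.1.** The functions $(z,a)\mapsto a^\top K^{(i)}_za$ are linearly independent on $G\times\mathbb S^{d-1}$, so the maximal determinant is nonzero. Let $L^{(j)}\in\mathcal K_d$ be the basis dual to the chosen queries. By Cramer's rule and maximality, $|a^\top L^{(j)}_za|\le1$ on $G\times\mathbb S^{d-1}$; this is the classical argument for Fekete points. Put $y_j=a_j^\top\Sigma_{z_j}a_j$. Theorem 3.3 gives
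$$\widehat\Sigma-\Sigma=\sum_j(\widehat y_j-y_j)L^{(j)}.$$

(a) Without noise, $\widehat y_j=y_j$. For the lower bound, run the strategy on $\Sigma\equiv r^{-2}I$, with $r$ small enough that (N) holds. If it makes fewer than $k_d$ queries, some nonzero $K\in\mathcal K_d$ has $a^\top K_za=0$ at all of them. Since $\Omega$ is bounded, $\Sigma+sK$ is a symmetric observer for small $s$, provided $4r<\operatorname{diam}\Omega$. It produces the same transcript.

(b) Put $\epsilon=\eta^\uparrow\sqrt{2\log(2k_d/\delta)/m}\le\frac12$. By Hoeffding's inequality and a union bound, all $k_d$ noise averages satisfy $|\bar\eta_j|\le\epsilon$ with probability at least $1-\delta$. Since $\widehat y_j=y_j/(1+\bar\eta_j)$, we then have $|\widehat y_j-y_j|\le2\epsilon y_j$. Summing over $j$ gives the bound. ∎

**Proof of Theorem 4.2.** We use a dimension count of the kind in Sontag (2002). Write $n=n_d$. Let $\Theta$ be the disjoint union of the unit-norm Type I matrices and the Type II pairs $(q,\mathbf B)$, where both entries have unit norm and $q>0$ on $G$. This is a semialgebraic set of dimension at most $n-1$.

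For $\vartheta\in\Theta$, let $P_\vartheta=B$ in Type I and $P_\vartheta=B\bar B$ in Type II. These functions form a semialgebraic family, and each is analytic on $G\times\mathbb R^d$. By Step 5 of Appendix B, every observer in the theorem has a parameter $\vartheta$ such that $P_\vartheta(z,\cdot)$ is a nonzero multiple of its $F_z$ for each $z\in G$.

For the true observer, $S_G=\{(z,v):z\in\operatorname{int}G,\ v\in C_z\}$ is a connected semialgebraic analytic manifold of dimension $2d-1$. The responses give $n$ independent points of $S_G$, each with a density.

If $P_\vartheta\not\equiv0$ on $S_G$, its zero set there has dimension at most $2d-2$. The $n$-tuples on which some such $P_\vartheta$ vanishes therefore form a semialgebraic set of dimension at most
$$(n-1)+n(2d-2)<n(2d-1).$$
This set has probability zero. Almost surely, then, every observer consistent with the responses has $P_\vartheta\equiv0$ on $S_G$. It has the true ellipsoids on $G$, and by analyticity on all of $\Omega$. ∎
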